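\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Constant-Factor Optimal Scheduling in Group-Server Queues with General Job Sizes and Linear Holding Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a queue with Poisson arrivals and $K$ groups of servers that
differ in speed and operating cost. Job sizes are i.i.d.\ with an
arbitrary distribution of finite mean. They may be unknown, known, or
predicted by a label seen on arrival. A job uses at most one server at
a time, and preemption, migration, time sharing and on/off switching
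are free. The objective is the long-run average of the number of jobs
plus the operating cost. We construct a policy whose cost is within an
absolute constant factor of the optimum, and we give an explicit formula
for the optimal cost up to such a factor. The constant is large, but it
does not depend on the servers, the load, the size distribution or the
labels. The policy selects a fixed pool of servers in ascending order of
$(1+c)/\mu$, where $c$ is the cost rate and $\mu$ is the speed, and it
ranks jobs by the largest mean residual size they have had. As a special
case, the least mean number of jobs in an M/G/$M$ queue with load $\rho$
is within an absolute constant factor of $M\rho$ plus the least mean
number on one server of the same total speed. Earlier bounds lose an
additive term of order $M\log(1/(1-\rho))$.
\end{abstract}

\section{Introduction}\label{sec_intro}
The controller of a system with several kinds of servers makes two
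decisions: which servers to run, and which jobs to give them. Xia,
Zhang, Li and Glynn \cite{Xia18} study the first decision in the
\emph{group-server queue}, where each group of servers has its own speed
$\mu$ and operating cost rate $c$. Under a condition of scale economies,
they show that groups should be used in ascending order of $c/\mu$.
Their service times are exponential, so all jobs are interchangeable,
the second decision disappears, and the state is a single integer.

In the storage systems and computing clusters that motivate the model,
job sizes are often heavy-tailed and partly predictable. This changes
the problem in three ways.
\begin{itemize}
\item The state must record the attained service of every job, so the
birth-death structure is lost.
\item The order of service affects how much capacity is worth buying. In
Section~\ref{sec_examples}, the same servers under the same load have an
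optimal cost of order $\sqrt c$ for one size distribution and of order
$\ln c$ for another.
\item Even with identical servers and no operating cost, we face optimal
scheduling in the M/G/$M$ queue, for which no exact solution is known.
\end{itemize}
We ask whether a rule of $c/\mu$ type can still be completed to a policy
that is provably good in every instance, and we show that it can.

\subsection{Related Research}
The $c/\mu$-rule for exponential service is due to \cite{Xia18,Xia22}.
Long et al.\ \cite{Long24} obtain a generalized rule in a many-server
fluid limit. Akgun, Down and Righter \cite{Akgun14} study exponential
servers with usage costs, and the idea of ranking servers by the
combined holding and usage cost of one service appears in their work.

On a single server of fixed speed, the Gittins policy minimizes the mean
number of jobs \cite{Scully21}. With known sizes it serves the shortest
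remaining processing time (SRPT). Scully, Harchol-Balter and
Scheller-Wolf \cite{MSERPT} show that, for unknown sizes, ranking jobs by
the running maximum of their mean residual size loses at most a factor
of 5. Our priority order is a rounded version of theirs. Wierman, Andrew
and Tang \cite{Wierman12} show that a static speed can be nearly as good
as a dynamic one for a single processor-sharing server.

The closest results concern $M$ identical servers without operating
cost. Grosof, Scully and Harchol-Balter analyze multiserver SRPT
\cite{Grosof18}, multiserver Gittins \cite{Scully20} and monotonic
variants \cite{Scully21b}. In the form given by Hong and Scully
\cite{Hong24}, the mean number of jobs under Gittins exceeds the
single-server optimum by $O(M\log\frac1{1-\rho})$. This yields optimality
as $\rho\to1$ for fixed $M$ under a moment condition. Xie et al.\
\cite{Xie26} prove heavy-traffic optimality results for more general
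service constraints. Over all instances, however, the additive bound
gives only a ratio of order $\min\{M,\,1+\log\frac1{1-\rho}\}$. We know
of no earlier policy with a bounded ratio, even for identical servers
and known sizes.

For adversarial arrivals no bounded ratio is possible, already on
identical servers \cite{Leonardi07}. Constant ratios for heterogeneous
processors are known when the algorithm has extra speed or the power
function is restricted \cite{Gupta10,Im14}. Our policy has the same
servers as the optimum.

\subsection{Our Contributions}
The results below assume Poisson arrivals, i.i.d.\ labels and sizes with
finite mean size, a common linear holding cost, and free preemption,
migration, time sharing and switching.
\begin{itemize}
\item \emph{A universal guarantee.} A fixed pool of servers chosen by
the $(1+c)/\mu$-rule, with an explicit job schedule, costs at most an
absolute constant times the optimum (Theorem~\ref{thm_main}). Scale
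economies are not needed. When they hold, the server order is that of
the $c/\mu$-rule.
\item \emph{A formula for the optimal cost.} Up to absolute constants,
the optimal cost is the infimum of an explicit function of one variable,
given in (\ref{eq_Psi}).
\item \emph{A pooling theorem.} For identical servers, the two
elementary lower bounds, from infinitely many servers and from one
pooled server, are together tight up to an absolute constant
(Corollary~\ref{cor_pool}).
\end{itemize}

The difficulty is that a few jobs cannot use many servers, so capacity
leaks to jobs of lower priority. The usual analysis charges $M$ jobs for
this each time the remaining capacity halves, which produces
$M\log\frac1{1-\rho}$. We remove the product in two steps. For the first
$O(\log M)$ halvings, a comparison with an infinite-server queue makes
the charges summable. All lower priorities then share a single slow
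server, and two reserves of deliberately delayed jobs absorb the bursts
of spare capacity that would otherwise reach them. The reserves resemble
the safety stocks of heavy-traffic control \cite{Bell01}, and they are
protected by leaky buckets \cite{Cruz91}.

We make no attempt to optimize the constant. The value that our proof
gives is far too large to be a practical performance estimate.

\subsection{Paper Organization}
Section~\ref{sec_model} formulates the problem.
Section~\ref{sec_lower} proves the lower bound.
Section~\ref{sec_rule} defines the policy and states the main results,
and Section~\ref{sec_analysis} proves the upper bound.
Section~\ref{sec_examples} gives examples and
Section~\ref{sec_conclusion} concludes.

\section{Optimization Problem in Group-Server Queues}\label{sec_model}
Group $g=1,\dots,K$ has $M_g$ servers, each with speed $\mu_g>0$ and
with cost rate $c_g\ge0$ while it works. Jobs arrive in a Poisson
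process of rate $\lambda>0$ to an initially empty system. Each job has a
\emph{size} $S>0$ and a \emph{label} $\xi$ in a standard Borel space.
The controller sees the label on arrival. The \emph{age} of a job is the
amount of service it has received, and the job leaves when its age
reaches its size. A constant label models unknown sizes and $\xi=S$
models known sizes. Job classes and noisy predictions lie in between.

\begin{assumption}\label{ass}
The pairs $(\xi,S)$ are i.i.d.\ and independent of the arrival times,
and $\rho:=\lambda\E S<\sum_gM_g\mu_g$. Each job in the system costs one
per unit time. Preemption, migration and switching are free and lose no
work.
\end{assumption}

Assumption~\ref{ass} is in force throughout. An action gives job $j$ a
fraction $x_{jg}\ge0$ of a server of group $g$, subject to
\begin{equation}\label{eq_action}
\sum_gx_{jg}\le1\quad\text{for all }j,\qquad
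\sum_jx_{jg}\le M_g\quad\text{for all }g.
\end{equation}
Job $j$ then ages at speed $\sum_gx_{jg}\mu_g$. A policy $d$ chooses
actions, possibly at random, from the observed history $\mathcal F_t$.
Given $\mathcal F_t$, the sizes of the jobs present are independent, and
a job of age $a$ has the law of $S$ given $\xi$ and $S>a$. With $N(t)$
the number of jobs present, the cost is
\begin{equation}
\eta^d:=\limsup_{T\to\infty}\frac1T\,\E\int_0^T
\Big(N(t)+\sum_{j,g}x_{jg}(t)c_g\Big)\dif t,
\qquad \eta^*:=\inf_d\eta^d .
\end{equation}

\noindent\textbf{Remark 1.} The fractional actions (\ref{eq_action}) are
the mixtures of assignments of jobs to distinct servers. They represent
time sharing, as in processor sharing, and our policy uses them. The
benchmark $\eta^*$ includes all policies with integer actions.

\section{Structure of the Optimal Cost}\label{sec_lower}
We first summarize the servers by one function. A working server of
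group $g$ holds a job, so it accounts for a cost rate $1+c_g$. For a
budget $y\ge1$, let
\begin{equation}\label{eq_sigma}
\sigma(y):=\max\Big\{\sum_gw_g\mu_g:\ \sum_gw_g(1+c_g)\le y,\ \
0\le w_g\le M_g\Big\}.
\end{equation}
The maximum is attained by filling the groups in ascending order of
$(1+c_g)/\mu_g$. We call this the \emph{$(1+c)/\mu$-rule}.

Next we summarize the jobs. The mean residual size
$h(\xi,a):=\E[S-a\mid\xi,S>a]$ is defined where $\Prb(S>a\mid\xi)>0$. On
that domain it is right-continuous in $a$ and bounded on bounded
intervals. For $k\in\mathbb Z$, with $\inf\emptyset=\infty$, define
\begin{equation}
b_k:=\inf\{a:h(\xi,a)\ge2^k\},\quad S_k:=S\wedge b_k,\quad
\rho_k:=\lambda\E S_k,\quad V_k:=\lambda\E S_k^2 .
\end{equation}
The thresholds $b_k$ depend on the label. They vanish for small $k$ and
increase to infinity, so $\rho_k$ increases from $0$ to $\rho$. A job is
in \emph{stage} $k$ while its age lies in $[b_{k-1},b_k)$. Its
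\emph{final stage} is the $k$ with $b_{k-1}<S\le b_k$. In stage $k$ we
have $h<2^k$, while $h(\xi,b_k)\ge2^k$ if $b_k<\infty$.

\begin{lemma}\label{lem_stage}
Consider a job of age $a$ in a stage $i\le k$, and write $\E_a,\Prb_a$
for conditioning on $\xi$ and $S>a$.
\begin{enumerate}
\item[(a)] $\E_a(S_k-a)\le h(\xi,a)$ and
$\Prb_a(S>b_k)\le2^{-k}h(\xi,a)$. Also
$\E_a\sum_l2^{-l}(S_l-a)^+\le2$.
\item[(b)] $\lambda\Prb(S>b_k)\le2^{-k}(\rho-\rho_k)$.
\item[(c)] $V_k<\infty$. If $0\le\theta2^k\le1/2$, then
\[
\E_ae^{\theta(S_k-a)}\le(1-\theta2^k)^{-1},\qquad
\lambda\E[e^{\theta S_k}-1-\theta S_k]\le\theta^2V_k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A job that passes $b_k$ has mean residual size at least $2^k$ there.
This gives (b) and the second bound in (a). The first bound in (a) is
immediate, and the third follows from $\sum_{l\ge i}2^{i-l}=2$.

For (c), let $X$ be $S_k-a$ under $\Prb_a$, or $S_k$ under $\Prb$. Then
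$\E(X-x)^+\le2^k\Prb(X>x)$ for $x\ge0$, and in particular $\E X\le2^k$.
Multiplying by $nx^{n-1}$ and integrating gives
$\E X^{n+1}\le(n+1)2^k\E X^n$ for $n\ge1$. Summing the exponential
series proves both bounds.
\end{proof}

For a speed $\sigma>\rho$, put
\[
\Lambda(\sigma):=\sum_{k\in\mathbb Z}\frac{2^{-k}V_k}{\sigma-\rho_k},
\qquad L(\sigma):=\ln\frac{\sigma}{\sigma-\rho}.
\]
The quantity that governs the optimal cost is
\begin{equation}\label{eq_Psi}
\boxed{\ \Psi(y):=\frac{y\rho}{\sigma(y)}+\Lambda(\sigma(y))+L(\sigma(y)),
\qquad \Psi^*:=\inf_{y\ge1}\Psi(y),\ }
\end{equation}
where $\Psi(y)=\infty$ if $\sigma(y)\le\rho$.

Let $U_k(t)$ be the sum of $(S_k-\text{age})^+$ over the jobs present.
By Lemma~\ref{lem_stage}(a), every policy satisfies
\begin{equation}\label{eq_wine}
\E\sum_k2^{-k}U_k(t)\le2\,\E N(t).
\end{equation}
This is an elementary one-sided form of the work-integral identity of
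\cite{Scully20}.

\begin{theorem}\label{thm_lower}
Let a policy have finite cost $\eta$, and put $y=\max\{1,6\eta\}$ and
$\sigma=\sigma(y)$. Then $\sigma>\rho$, $\Lambda(\sigma)\le36\eta$ and
$L(\sigma)\le72\eta$. Consequently, $\Psi^*\le180\,\eta^*$.
\end{theorem}
\begin{proof}
Let $A_k(t)$ be the sum of $S_k$ over the arrivals up to time $t$. Define
\[
Q_k(t):=\sup_{u\le t}\big(A_k(t)-A_k(u)-\sigma(t-u)\big),\qquad
F(t):=\sum_k2^{-k}Q_k(t).
\]

First, we bound a truncated mean of $F$. Let $s(t)$ be the total speed
used by the policy, and let $\Delta(t):=\sup_{u\le t}\int_u^t(s-\sigma)$.
Since $U_k(t)\ge A_k(t)-A_k(u)-\int_u^ts$ for all $u\le t$, we have
$Q_k\le U_k$ for all $k$ whenever $\Delta=0$.

If $\sigma=\sum_gM_g\mu_g$, then $\Delta\equiv0$. Otherwise, let $P(s)$
be the least budget that achieves speed $s$ in (\ref{eq_sigma}). It is
convex and increasing with $P(\sigma)=y$, so $P(s)\ge y+\alpha(s-\sigma)$
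for some $\alpha\ge0$. Because
$\int_0^T(s-\sigma)\one\{\Delta>0\}\dif t=\Delta(T)\ge0$, we get
\[
y\int_0^T\one\{\Delta>0\}\dif t\le\int_0^TP(s(t))\dif t .
\]
By (\ref{eq_action}), $P(s(t))$ is at most the cost rate of the policy.
Together with (\ref{eq_wine}), this shows that the long-run average of
$\E[F(t)\wedge y]$ is at most $3\eta$. By time reversal, $F(t)$ has the
law of
\[
\tilde F(t):=\sum_k2^{-k}\sup_{u\le t}(A_k(u)-\sigma u),
\]
which is nondecreasing in $t$. Hence $\E[\tilde F(t)\wedge y]\le3\eta$
for every $t$.

Second, we remove the truncation by a stopping argument in the style of
Hoffmann-J{\o}rgensen \cite{HJ74}. Let $\tau$ be the first time that
$\tilde F$ exceeds $y$. It is an arrival time. Given the past and the
label of an arriving job, the new value of $\tilde F$ is a continuous
nondecreasing function of its size. So the job causes the crossing
exactly when its size exceeds a level $a$ determined by the past and the
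label, and the overshoot is then at most $\sum_k2^{-k}(S_k-a)^+$. By
Lemma~\ref{lem_stage}(a), the conditional mean of the overshoot is at
most 2. On $\{\tau\le t\}$, the increase $\tilde F(t)-\tilde F(\tau)$ is
at most an independent copy of $\tilde F(t)$. Therefore
\[
\E\tilde F(t)\le\E[\tilde F(t)\wedge y]+\Prb(\tilde F(t)>y)\big(2+\E\tilde F(t)\big)
\le3\eta+\frac{3\eta}{y}\big(2+\E\tilde F(t)\big).
\]
Since $\E\tilde F(t)\le2\lambda t<\infty$, we obtain
$\E\tilde F(t)\le18\eta$. By the Pollaczek--Khinchine formula,
$\E Q_k(t)$ increases to $V_k/(2(\sigma-\rho_k))$ if $\rho_k<\sigma$, and
to infinity otherwise. Thus $\rho_k<\sigma$ for all $k$, and the series
defining $\Lambda(\sigma)$ is at most $36\eta$.

Third, the policy remains admissible if the label is replaced by
$(\xi,S)$, so the same bound holds for this label. We mark its
quantities by a prime. Then $S_k'=S\one\{S<2^k\}$ and
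$V_k'\ge2^{k-1}(\rho_k'-\rho_{k-1}')$, so
\[
72\eta\ge\sum_k\frac{\rho_k'-\rho_{k-1}'}{\sigma-\rho_k'}
\ge\sum_k\ln\frac{\sigma-\rho_{k-1}'}{\sigma-\rho_k'} .
\]
The last sum telescopes, which gives $\sigma>\rho$ and
$L(\sigma)\le72\eta$. Finally,
$y\rho/\sigma\le\max\{6\eta,L(\sigma)\}\le72\eta$, so
$\Psi(y)\le180\eta$.
\end{proof}

\section{The $(1+c)/\mu$-Rule with Staged Priorities}\label{sec_rule}
Fix $y\ge1$ with $\sigma=\sigma(y)>\rho$, and let $(w_g)$ solve
(\ref{eq_sigma}). Any job speeds $s_j$ with
\begin{equation}\label{eq_speeds}
0\le s_j\le\sigma/y,\qquad\sum_js_j\le\sigma
\end{equation}
are realized by $x_{jg}=w_gs_j/\sigma$, which satisfies
(\ref{eq_action}) because $\sum_gw_g\le y$. The operating cost is at most
$y/\sigma$ per unit of work, and hence at most $y\rho/\sigma$ per unit
time. It remains to choose the speeds. We rescale time so that
$\sigma=1$, and write
\[
\Lambda=\Lambda(1),\qquad\varepsilon=1-\rho,\qquad
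L=\ln(1/\varepsilon),\qquad\varepsilon_k=1-\rho_k,\qquad
n_k=2^{-k}V_k/\varepsilon_k .
\]
Thus $\varepsilon_k$ decreases from $1$ to $\varepsilon$, and
$\sum_kn_k=\Lambda$. The policy $d_y$ has three cases.

\medskip\noindent\textbf{Light load: $\rho\le1/2$.} Each of the $N$ jobs
gets speed $1/(N+y-1)$. This is a symmetric queue, so the stationary law
of $N$ is the same as for exponential sizes \cite[Section~3.3]{Kelly79}.
It is proportional to $\prod_{i=1}^N\rho(i+y-1)/i$, with mean
$y\rho/(1-\rho)\le2y\rho$. The same schedule has finite cost at any
$\rho<1$, so $\eta^*$ is finite, and so is $\Psi^*$ by
Theorem~\ref{thm_lower}.

\medskip
For $\rho>1/2$ we assume $\Lambda<\infty$, and let $m$ be the least
power of two with
\begin{equation}\label{eq_m}
m\ge2^{16}(y+\Lambda+L).
\end{equation}
In particular, $\varepsilon\ge e^{-m}$. A job \emph{has priority} over
another if it is in a lower stage, or if it is in the same stage and
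arrived earlier.

\medskip\noindent\textbf{Moderate load: $\rho>1/2$ and
$\varepsilon\ge m^{-6}$.} The first $m$ jobs in priority order each get a
\emph{fast slot} of speed $1/m$. To unify the notation, we set $p=\infty$
and $\delta=0$ in this case, and call every job young.

\medskip\noindent\textbf{Extreme load: $\varepsilon<m^{-6}$.} To choose
the parameters, we need to know that $\varepsilon_k$ cannot fall
abruptly.

\begin{lemma}\label{lem_decay}
For $i\le k$, at any load,
\begin{equation}\label{eq_CS}
\lambda\E(S_k-S_i)^2\ge2^i(\varepsilon_i-\varepsilon_k)^2/\varepsilon_i .
\end{equation}
With $m$ as in (\ref{eq_m}), $\varepsilon_k\ge2^{i-k}\varepsilon_i/m$.
\end{lemma}
\begin{proof}
The variable $S_k-S_i$ vanishes unless $S>b_i$. The Cauchy--Schwarz
inequality and Lemma~\ref{lem_stage}(b) give (\ref{eq_CS}). The second
claim is trivial if $\varepsilon_k\ge\varepsilon_i/2$. Otherwise
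$V_k\ge2^i\varepsilon_i/4$, and we use $n_k\le\Lambda\le m/4$.
\end{proof}

Among the first $\log_2m$ indices $k$ with $\varepsilon_k\le1/m$, let $p$
minimize $n_k$. Put $p_1=p$ and $p_2=p+\log_2m$. For $z=1,2$, define
\[
r_z=2^{p_z},\qquad e_z=\varepsilon_{p_z},\qquad v_z=\frac{e_z}{160m},
\qquad\beta_z=\frac{e_z}{20},\qquad B_z=2mr_z .
\]
Apply Lemma~\ref{lem_decay}, first with $i$ the last index having
$\varepsilon_i>1/m$, and then with $i=p$. We get
\begin{equation}\label{eq_param}
m^{-3}\le e_1\le m^{-1},\qquad e_2\ge e_1/m^2,\qquad
n_p\le\Lambda/\log_2m .
\end{equation}
Let $q_z$ be the least index with $\varepsilon_{q_z}\le e_z/4$. It exists
because $\varepsilon<m^{-6}$. Finally, put $\delta=79e_1/80$.

A job is \emph{young} if its stage is at most $p$, and \emph{old}
otherwise. On arrival, each job receives a \emph{type} $z\in\{1,2\}$ by a
fair coin. A job of type $z$ that arrived $t$ time units ago is
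\emph{held} if its stage lies in $(p_z,q_z]$ and its age is at least
\begin{equation}\label{eq_allow}
b_{p_z}+r_z\lfloor v_zt/r_z\rfloor .
\end{equation}
An old job that is not held is \emph{free}. Capacity is allocated as
follows.
\begin{enumerate}
\item The first $m$ young jobs in priority order each get a fast slot of
speed $(1-\delta)/m$. Let $R$ be the total speed of the unoccupied fast
slots.
\item The first free job in priority order gets the \emph{slow slot}, of
speed $\delta$.
\item The spare capacity is split as $R=R_1+R_2+R_3$ by two buckets.
Bucket $z$ has content $Z_z\in[0,B_z]$, initially zero, and
\[
\dot Z_z=R_z-\beta_z+O_z,\qquad O_z:=(\beta_z-R_z)^+\one\{Z_z=0\}.
\]
We take $R_1=R$ if $Z_1<B_1$, and $R_1=R\wedge\beta_1$ otherwise. We take
$R_2=R-R_1$ if $Z_2<B_2$, and $R_2=(R-R_1)\wedge\beta_2$ otherwise.
\item For $z=1,2,3$, let $\mathcal A_z$ consist of the first $8m$ jobs
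in priority order among the old jobs that are free or of type $z$. (No
job has type 3.) Each job in $\mathcal A_z$ gets additional speed
$R_z/(8m)$.
\end{enumerate}
If there are too few jobs for a step, the unassigned capacity is lost.
The speeds are piecewise constant and no job gets more than
$2/m\le1/y$, so (\ref{eq_speeds}) holds.

\begin{theorem}\label{thm_upper}
There is an absolute constant $C_0$ such that, if $\rho<1$ and
$\Lambda<\infty$, the long-run mean number of jobs under $d_y$ is at most
$C_0(y\rho+\Lambda+L)$.
\end{theorem}

We have proved this for light load, and Section~\ref{sec_analysis}
treats the other two cases. Rescaling time does not change the mean
number of jobs. Adding the operating cost and using
Theorem~\ref{thm_lower}, we obtain our main result.

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ such that, under
Assumption~\ref{ass} and with the actions (\ref{eq_action}), every
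$y\ge1$ with $\Psi(y)<\infty$ satisfies
\[
\boxed{\ \Psi^*/180\ \le\ \eta^*\ \le\ \eta^{d_y}\ \le\ C\,\Psi(y).\ }
\]
In particular, if $\Psi(y)\le2\Psi^*$, then $\eta^{d_y}\le360\,C\,\eta^*$.
\end{theorem}

\begin{corollary}\label{cor_pool}
Under Assumption~\ref{ass}, let $N_M^*$ be the least long-run mean number
of jobs with $M$ identical servers of speed $1/M$ and no operating cost.
For an absolute constant $C'$,
\[
\max\{M\rho,\,N_1^*\}\le N_M^*\le C'\,(M\rho+N_1^*).
\]
\end{corollary}
\begin{proof}
Every job stays for at least $MS$, and one server can imitate $M$ servers
by time sharing. This gives the lower bound. Theorem~\ref{thm_lower} for
one server gives $\Lambda(1)+L(1)\le108N_1^*$. Now apply
Theorem~\ref{thm_main} to $M$ servers with $y=M$.
\end{proof}

\noindent\textbf{Remark 2.} The scale economies condition of
\cite{Xia18} says that $c_g/\mu_g$ and $1/\mu_g$ are ordered in the same
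way. Their sum is then ordered in that way too, so the pool in
Theorem~\ref{thm_main} is filled by the $c/\mu$-rule.

\section{Performance Analysis}\label{sec_analysis}
This section proves Theorem~\ref{thm_upper} for $\rho>1/2$. By
(\ref{eq_m}), it suffices to bound the mean number of jobs by $O(m)$. All
implied constants are absolute. We write
$\av X:=T^{-1}\int_0^T\E X(t)\dif t$ and work with a large finite $T$, so
that no stationary regime has to be assumed.

\subsection{Reduction to leaked capacity}
Let $I_k(t)\in[0,1]$ be one minus the total speed given to jobs in stages
at most $k$. It is nonincreasing in $k$. Let $R_{zk}$ be the part of
$R_z$ that is not given to jobs in those stages. Put
$\delta_k=\delta\one\{k<p\}$, so that
$\varepsilon_k-\delta_k\ge\varepsilon_k/80$. For a job $j$ in stage
$i_j$ with mean residual size $h_j$, define its \emph{leak} and its
\emph{weight} at index $k$ by
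\[
\iota_{jk}:=\begin{cases}
I_k\one\{j\text{ has a fast slot}\},&k<p,\\
I_k,&k\ge p,\ j\text{ young or held},\\
\sum_zR_{zk}\one\{j\in\mathcal A_z\},&k\ge p,\ j\text{ free},
\end{cases}
\]
\[
\omega_{jk}:=\begin{cases}
2^{-k}h_j,&i_j\le k,\\ 1,&i_j=k+1,\\ 0,&i_j>k+1.
\end{cases}
\]
Both are determined by $\mathcal F_t$, and $\sum_k\omega_{jk}\le3$. By
Lemma~\ref{lem_stage}(a), $\omega_{jk}$ bounds the conditional mean of
$2^{-k}(S_k-\text{age})^+$. It also bounds the conditional probability
that the final stage of $j$ is $k+1$. The quantity to be controlled is
\begin{equation}
\Gamma:=\sum_k\frac1{\varepsilon_k}\Big\langle\sum_j\iota_{jk}\omega_{jk}\Big\rangle .
\end{equation}

We first estimate a term that does not depend on the policy.

\begin{lemma}\label{lem_res}
$\displaystyle\sum_k\frac{\lambda\E[S;\ b_k<S\le b_{k+1}]}{\varepsilon_k}\le5L+32\Lambda$.
\end{lemma}
\begin{proof}
Let $d_i=\varepsilon_{i-1}-\varepsilon_i$, so that
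$\sum_id_i/\varepsilon_{i-1}\le L$. On the event in the $k$th term,
$S=(S_{k+1}-S_k)+S_k$. The first summand contributes at most $L$ in
total. For the second, Lemma~\ref{lem_stage}(a) gives
\[
\lambda\E[S_k;\ S>b_k]=\lambda\E\int_0^{S_k}\Prb_a(S>b_k)\dif a
\le2^{-k}\sum_{i\le k}2^id_i .
\]
After division by $\varepsilon_k$, the pairs $(i,k)$ with
$\varepsilon_{i-1}<2\varepsilon_k$ contribute at most $4L$.

Now fix $k$. Split the indices $i$ with
$\varepsilon_{i-1}\ge2\varepsilon_k$ into classes $u=0,1,\dots$ according
to $\varepsilon_{i-1}\in(2^{-u-1},2^{-u}]$. Let $l+1$ be the last member
of a nonempty class $u$. The sum of $2^id_i$ over this class is at most
$2^{l+1}2^{-u}\le4\cdot2^l\varepsilon_l$. Let $l'\le k$ be the least
index with $\varepsilon_{l'}\le\varepsilon_l/2$. By (\ref{eq_CS}),
$4\cdot2^l\varepsilon_l\le16\lambda\E(S_{l'}-S_l)^2$. The stages
$i\in(l,l']$ have $\varepsilon_{i-1}\in(2^{-u-2},2^{-u}]$, so these stage
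ranges are disjoint for classes of the same parity. The sum of $2^id_i$
over all classes is therefore at most $32V_k$. These pairs contribute at
most $32\Lambda$.
\end{proof}

The next lemma combines work decomposition, as used in \cite{Scully20},
with a tagged-job argument, as used in \cite{Grosof18,Scully21b}.

\begin{lemma}\label{lem_master}
For every $T$ and $k$,
\begin{equation}\label{eq_work}
\frac{\E U_k(T)^2}{2T}+(\varepsilon_k-\delta_k)\av{U_k}
\le\frac{V_k}2+2^k\Big\langle\sum_j\iota_{jk}\omega_{jk}\Big\rangle .
\end{equation}
Moreover, $\av N=O(\Lambda+L+\Gamma)$.
\end{lemma}
\begin{proof}
We start with a pathwise claim.
\begin{quote}
If $i_j\le k+1$, then all capacity except at most $\delta_k+\iota_{jk}$
goes to $j$, to jobs with priority over $j$, or to jobs in stages at most
$k$.
\end{quote}
The exceptional capacity never exceeds $I_k$, which settles the cases
with $\iota_{jk}=I_k$. If $k<p$ and $j$ has no fast slot, then $j$ is
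young and all fast slots go to jobs with priority over it. The exception
is then at most $\delta$. Suppose that $k\ge p$ and $j$ is free. The
occupied fast slots serve stages at most $k$, and the slow slot serves
$j$ or a job with priority over $j$. If $j\notin\mathcal A_z$, all of
$R_z$ goes to jobs with priority over $j$. If $j\in\mathcal A_z$, the
exceptional part of $R_z$ is at most $R_{zk}$. This proves the claim.

The process $U_k$ jumps by $S_k$ at arrivals and decreases at rate
$1-I_k$. Hence $U_k^2/2$ has drift $V_k/2+(I_k-\varepsilon_k)U_k$. Every
job that contributes to $U_k$ has $i_j\le k$, and for such a job the
claim says $I_k\le\delta_k+\iota_{jk}$. Conditioning on $\mathcal F_t$
and integrating gives (\ref{eq_work}). It follows that
\begin{equation}\label{eq_sumU}
\sum_k2^{-k}\av{U_k}\le40\Lambda+80\Gamma .
\end{equation}

Now tag a job $j$ with arrival time $t_j\le T$, size $S$ and final stage
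$k+1$. Let $W_j$ be the sum of its remaining size, the contributions of
earlier jobs to $U_{k+1}$, and the contributions of later jobs to $U_k$.
It starts at $S+U_{k+1}(t_j-)$, and arrivals add to it at mean rate
$1-\varepsilon_k$. By the claim, it is served at rate at least
$1-\delta_k-\iota_{jk}$ while $j$ is present. Let $\tau_j$ be the minimum
of $T$ and the departure time of $j$. Since $W_j(\tau_j)\ge0$, optional
stopping gives
\[
(\varepsilon_k-\delta_k)\,\E[\tau_j-t_j]\le
S+U_{k+1}(t_j-)+\E\int_{t_j}^{\tau_j}\iota_{jk}\dif t ,
\]
where the expectations are conditional on all arrivals and sizes up to
time $t_j$. We sum over the Poisson arrivals. Jobs with final stage
$k+1$ arrive at rate at most $2^{-k}\varepsilon_k$ by
Lemma~\ref{lem_stage}(b). With Lemma~\ref{lem_res}, we obtain
\[
\av N\le80\Big(\sum_k2^{-k}\av{U_{k+1}}+5L+32\Lambda+\Gamma\Big).
\]
Now use (\ref{eq_sumU}).
\end{proof}

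\subsection{Estimates under extreme load}
In this subsection $\varepsilon<m^{-6}$. We show that the reserves have
the right size, that the buckets rarely overflow, and that the young jobs
rarely build up a large backlog. We use the bound
$\Prb(\Pi\le\nu-x)\le e^{-x^2/(2\nu)}$ for a Poisson variable $\Pi$ with
mean at least $\nu$.

For $z=1,2$, let $H_z$ be the number of held jobs of type $z$. Let
$\mathcal E_z$ be the event that $R>0$ and fewer than $8m$ old jobs of
type $z$ are in stages at most $q_z$.

\begin{lemma}\label{lem_reserve}
For $z=1,2$ and all large $T$,
\[
\av{R_z}\le e_z/4,\qquad\av{(H_z-320m)^+}\le e^{-m},\qquad
\av{\one_{\mathcal E_z}}\le e^{-m}.
\]
\end{lemma}
\begin{proof}
The integral of $R_z$ over any interval of length $t$ is at most
$B_z+\beta_zt$. This gives the first bound.

A held job of type $z$ that arrived $t$ time units ago has
$S>b_{p_z}+(v_zt-r_z)^+$. This condition involves only the arrival time,
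type, label and size. The number of arrivals of type $z$ satisfying it is
therefore Poisson. By Lemma~\ref{lem_stage}(b), its mean is at most
\[
\frac{r_z\lambda\Prb(S>b_{p_z})+\rho-\rho_{p_z}}{2v_z}\le\frac{e_z}{v_z}=160m .
\]
Hence $\E(H_z-320m)^+\le\E e^{H_z-320m}\le e^{160m(e-3)}\le e^{-m}$.

For the last bound, consider the service that a job of type $z$ receives
in the stages $(p_z,q_z]$ during its first $t$ time units. By
(\ref{eq_allow}), it receives at most $v_zt$ while it is not held. While
it is held, it receives at most $(B_z+\beta_zt)/(8m)=r_z/4+v_zt$. Put
$X=S_{q_z}-S_{p_z}$. If $X>r_z/4+2v_zt$, the job is therefore still
present and in a stage at most $q_z$. The number of arrivals of type $z$
with this property is Poisson. As time goes on, its mean tends to
\[
\frac{\lambda\E(X-r_z/4)^+}{4v_z}\ge\frac{3e_z/4-e_z/4}{4v_z}=20m,
\]
where we again used Lemma~\ref{lem_stage}(b). On $\mathcal E_z$ there are
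fewer than $m$ young jobs, so this Poisson number is below $9m$. The
limiting probability of that is at most $e^{-3m}$.
\end{proof}

For the next two lemmas, put $r=r_1$ and $\theta=3\ln m/(mr)$. By
(\ref{eq_m}) and (\ref{eq_param}),
\begin{equation}\label{eq_theta}
\theta r(2n_p+1)\le1/320,\qquad\text{that is,}\qquad
\theta(2V_p+re_1)\le e_1/320 .
\end{equation}
Young jobs are served only in fast slots, so $U_p$ decreases at rate
$\rho_p+e_1/80-R$ between arrivals.

\begin{lemma}\label{lem_overflow}
For all large $T$, $\av{R_3}\le e^{-m}$.
\end{lemma}
\begin{proof}
Let $\phi=m^{-3}e^{\theta(Z_1-U_p)}$. Since $e^{-x}\le1-x+x^2/2$ for
$x\ge0$, the drift of $\phi$ is at most
\[
\theta\phi\big(R_1-R+O_1-\beta_1+e_1/80+\theta V_p/2\big)
\le-\theta\phi(R_2+R_3)+\theta\beta_2/2 .
\]
Here we used (\ref{eq_theta}) and
$\phi O_1\le m^{-3}\beta_1\le\beta_2/2$, which follows from
(\ref{eq_param}). The bounded process $f=e^{\theta Z_2/2}(1+\phi)$ thus
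has drift at most
\begin{align*}
&\theta e^{\theta Z_2/2}\Big[\tfrac12(1+\phi)(R_2-\beta_2+O_2)-\phi(R_2+R_3)+\tfrac12\beta_2\Big]\\
&\qquad\le\theta e^{\theta Z_2/2}\Big[\tfrac12(1-\phi)R_2-\phi R_3+\tfrac12O_2\Big],
\end{align*}
because $O_2\le\beta_2$.

If $R_2+R_3>0$, then $Z_1=2mr$ and there are fewer than $m$ young jobs.
In that case $\E[U_p\mid\mathcal F_t]\le mr$, and Jensen's inequality
gives $\E[\phi\mid\mathcal F_t]\ge m^{-3}e^{\theta mr}=1$. Also, $R_3>0$
requires $Z_2=B_2$, and $O_2>0$ requires $Z_2=0$. Averaging the drift
over $[0,T]$ therefore gives
$e^{\theta B_2/2}\av{R_3}\le\beta_2/2+o(1)$ as $T\to\infty$. Finally,
$\theta B_2/2=3m\ln m$.
\end{proof}

\begin{lemma}\label{lem_young}
There is a process $\Xi\ge0$ such that
$\sum_{j\text{ young}}h_j\le160\,\E[\Xi\mid\mathcal F_t]$ and
$\av{e^{\theta\Xi}}\le m^{13}$ for every $T$.
\end{lemma}
\begin{proof}
For a job with $0<b_p<\infty$, let
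\[
Y:=\one\{S\ge b_p\}\,\E[S-b_p\mid\xi,S\ge b_p],
\]
and let $Y=0$ for all other jobs. Letting $a\uparrow b_p$ in
$h(\xi,a)<r$ gives $Y\le r$. Also $\lambda\E Y\le e_1$, and a young job
of age $a$ has $h(\xi,a)=\E_a[S_p-a+Y]$. So the first claim holds with
\[
\Xi:=U_p+\frac1{160}\sum_{j\text{ young}}Y_j .
\]

The process $\Xi$ jumps up by $J=S_p+Y/160$ at arrivals, and all its
other jumps are downward. We have $\lambda\E J\le\rho_p+e_1/160$. Put
$\chi(x)=e^x-1-x$. Convexity of $\chi$, Lemma~\ref{lem_stage}(c), the
bound $\chi(x)\le x^2$ on $[0,1]$, and (\ref{eq_theta}) give
\[
\lambda\E\chi(\theta J)\le\tfrac\lambda2\E\chi(2\theta S_p)+\tfrac\lambda2\E\chi(\theta Y/80)
\le\theta^2(2V_p+re_1)\le\theta e_1/320 .
\]
Hence $e^{\theta\Xi}$ has drift at most
$\theta e^{\theta\Xi}(R-e_1/320)$. It is integrable on finite horizons
and starts at its minimum, so
$\av{e^{\theta\Xi}}\le(320/e_1)\av{Re^{\theta\Xi}}$. When $R>0$ there are
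fewer than $m$ young jobs, and Lemma~\ref{lem_stage}(c) gives
\[
\E[e^{\theta\Xi}\mid\mathcal F_t]\le\Big(\frac{e^{\theta r}}{1-\theta r}\Big)^m
\le e^{3\theta rm}=m^9 .
\]
Since $e_1\ge m^{-3}$, the second claim follows.
\end{proof}

\subsection{Bounding the total leak}
We now treat moderate and extreme load together.

\begin{lemma}\label{lem_I}
For all large $T$, $\av{I_k}\le2\varepsilon_k$ holds for all $k$
simultaneously.
\end{lemma}
\begin{proof}
Balancing arrivals and service gives
$\av{I_k}=\varepsilon_k+\E U_k(T)/T$. Fix $l$ with
$\rho-\rho_l\le\varepsilon/2$. Then
$\E U_k(T)\le\E U_l(T)+T\varepsilon/2$ for every $k$. The right side of
(\ref{eq_work}) at index $l$ is bounded as $T\to\infty$. Indeed, there
are at most $25m$ jobs in the fast slots and the sets $\mathcal A_z$, and
Lemmas~\ref{lem_reserve} and~\ref{lem_young} control the held and young
jobs when $l\ge p$. Hence $\E U_l(T)/T\to0$.
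\end{proof}

The next lemma is the step that avoids paying for the same jobs at every
priority level.

\begin{lemma}\label{lem_block}
Let $T$ be as in Lemma~\ref{lem_I}. Let $\mathcal B(t)$ be a set of jobs
whose stages $i$ all satisfy $x/4<\varepsilon_{i-1}\le x$, for a fixed
$x>0$. Let $\mathcal K$ be a set of indices and $n\ge0$ an integer with
$\av{(|\mathcal B|-n)^+}\le\inf_{k\in\mathcal K}\varepsilon_k$. Then
\[
\sum_{k\in\mathcal K}\frac1{\varepsilon_k}
\Big\langle I_k\sum_{j\in\mathcal B}\omega_{jk}\Big\rangle\le28n+3 .
\]
\end{lemma}
\begin{proof}
Since $\sum_k\omega_{jk}\le3$, the jobs beyond the first $n$ contribute
at most 3. Consider the first $n$ jobs. If $\varepsilon_k>x$, their
weights at index $k$ vanish. Over the indices with
$x/4<\varepsilon_k\le x$, the supremum of $I_k$ has average at most $2x$,
by monotonicity in $k$ and Lemma~\ref{lem_I}. These indices contribute at
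most $3n\cdot2x/(x/4)=24n$. If indices with $\varepsilon_k\le x/4$ exist,
let $l$ be the least. All jobs in $\mathcal B$ have stage at most $l$, so
$\omega_{jk}\le2^{l-k}$ for $k\ge l$. These indices contribute at most
$\sum_{k\ge l}2n2^{l-k}=4n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
By Lemma~\ref{lem_master}, it remains to show that $\Gamma=O(m)$ for
large $T$. We split $\Gamma$ into four parts according to the definition
of $\iota_{jk}$. Under moderate load only the first part occurs.

\emph{Jobs in fast slots, $k<p$.} All these indices have
$\varepsilon_k\ge m^{-6}$. For $x=4^{-u}$ with $0\le u\le3\log_2m$, let
$\mathcal B_u$ consist of the jobs in fast slots whose stage $i$ has
$x/4<\varepsilon_{i-1}\le x$. These sets cover all jobs in fast slots,
and $|\mathcal B_0|\le m$.

Let $u\ge1$ be such that some young stage qualifies, and let $l<p$ be the
least index with $\varepsilon_l\le x$. Every job in a stage at most $l$
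has priority over all of $\mathcal B_u$. A young job ages at speed at
most $1/m$. So a job that arrived $t$ time units ago and has $S_l>t/m$ is
still present in a stage at most $l$. The number $\Pi$ of such arrivals
is Poisson with mean tending to $m\rho_l\ge m(1-x)$, and
$|\mathcal B_u|\le(m-\Pi)^+$. With $n=\lceil mx+m^{3/4}\rceil$ and
$m\ge2^{16}$, we get for large $T$
\[
\av{(|\mathcal B_u|-n)^+}\le me^{-\sqrt m/2}+o(1)\le m^{-6}.
\]
Lemma~\ref{lem_block} bounds this part of $\Gamma$ by
$\sum_uO(m4^{-u}+m^{3/4})=O(m)$.

\emph{Held jobs, $k\ge p$.} A held job of type $z$ is in a stage $i$ with
$e_z/4<\varepsilon_{i-1}\le e_z$. By Lemma~\ref{lem_reserve} and
$\varepsilon\ge e^{-m}$, Lemma~\ref{lem_block} applies with $x=e_z$ and
$n=320m$. This part is $O(m)$.

\emph{Young jobs, $k\ge p$.} Their total weight at index $k$ is
$2^{-k}\sum_{j\text{ young}}h_j$. Apply the inequality
$\theta\Xi\le a+e^{\theta\Xi-a}$ with $a=\ln(m^{13}/\varepsilon_k)$.
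Lemmas~\ref{lem_young} and~\ref{lem_I} give
$\av{I_k\Xi}\le\varepsilon_k(2a+1)/\theta$. By Lemma~\ref{lem_decay} and
(\ref{eq_param}), $a\le17\ln m+k-p$. Since $I_k$ is determined by
$\mathcal F_t$, this part is at most
\[
\frac{160}\theta\sum_{k\ge p}2^{-k}\big(34\ln m+2(k-p)+1\big)
=O\Big(\frac{\ln m}{\theta r}\Big)=O(m).
\]

\emph{Free jobs, $k\ge p$.} Let $z\in\{1,2\}$. If $k<q_z$, then
$\varepsilon_k>e_z/4$. If $k\ge q_z$, then $R_{zk}=0$ outside
$\mathcal E_z$. Thus, for all $k$,
\[
\frac{R_{zk}}{\varepsilon_k}\le\frac{4R_z}{e_z}+\frac{\one_{\mathcal E_z}}\varepsilon
\quad(z=1,2),\qquad
\frac{R_{3k}}{\varepsilon_k}\le\frac{R_3}\varepsilon .
\]
The right sides do not depend on $k$, and their averages are at most 2 by
Lemmas~\ref{lem_reserve} and~\ref{lem_overflow}. Since
$\sum_k\sum_{j\in\mathcal A_z}\omega_{jk}\le24m$, this part is also
$O(m)$.
\end{proof}

\section{Examples}\label{sec_examples}
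We evaluate (\ref{eq_Psi}) analytically for two distributions of unknown
sizes. The symbol $\asymp$ means equality up to absolute constant
factors.

\subsection{Example 1: Exponential sizes}
Let $S$ be exponential with mean one. This is the model of \cite{Xia18}
with linear holding cost. Then $S_k=0$ for $k\le0$ and $S_k=S$ for
$k\ge1$, so $\Lambda(\sigma)=2\rho/(\sigma-\rho)\ge L(\sigma)$.
Theorem~\ref{thm_main} gives
\[
\eta^*\asymp\inf_{y\ge1:\ \sigma(y)>\rho}
\Big\{\frac{y\rho}{\sigma(y)}+\frac\rho{\sigma(y)-\rho}\Big\}.
\]

\subsection{Example 2: Heavy-tailed sizes}
Let $\Prb(S>a)=(1+a)^{-3/2}$. Then $h(a)=2(1+a)$ and
$b_k=(2^{k-1}-1)^+$. For $k\ge1$, direct integration gives
$2^{-k}V_k\le\rho-\rho_k\le4(\rho_{k+1}-\rho_k)$. Hence
$\Lambda(\sigma)\le4L(\sigma)$. For $M$ identical servers of speed $1/M$
we obtain
\[
N_M^*\asymp M\rho+\ln\frac1{1-\rho}.
\]
The earlier upper bound is of order $M\ln\frac1{1-\rho}$. When
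$1-\rho=e^{-M}$, that bound is of order $M^2$ while the optimum is of
order $M$.

\subsection{Example 3: Effect of the size distribution}
Take two servers of speed one and load $\rho=1$. The first server is
free and the second has cost rate $c\ge2$. Then
$\sigma(y)=1+\min\{1,(y-1)/(1+c)\}$. With the sizes of Example~1,
$\eta^*\asymp\sqrt c$, attained with a budget $y$ of order $\sqrt c$.
With the sizes of Example~2, $\eta^*\asymp\ln c$, attained with $y=2$.
Thus an exponential model with the correct load can misjudge the optimal
cost by an unbounded factor.

\section{Conclusion}\label{sec_conclusion}
For group-server queues with Poisson arrivals, a common linear holding
cost and free switching and time sharing, we have determined the optimal
cost up to an absolute constant factor. This holds for every size
distribution of finite mean and for any size information given on
arrival. Within that factor the two decisions separate: servers can be
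chosen once by the $(1+c)/\mu$-rule, and jobs can then be scheduled on
the resulting pool.

Several questions remain. Our constant is very large, and our policy
needs the arrival rate and the joint law of labels and sizes. We do not
know whether the reserves are necessary, or whether multiserver SRPT and
Gittins already have a bounded ratio. Convex or job-dependent holding
costs, and costs for switching and migration, are not covered by our
proof.

\end{document}
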